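# MINIMAX ESTIMATION OF THE ENTROPY FUNCTIONAL FROM ρ-MIXING AND ABSOLUTELY REGULAR SAMPLES

Claude

*Autonomous unpublished manuscript*

Key Words: Absolute regularity; dependent samples; differential entropy; histogram; minimax rate; $\rho$-mixing.

## ABSTRACT

From $n$ independent observations, the entropy of a density in a sufficiently large Lipschitz ball of smoothness $0<s\le2$ on $[0,1]^d$ has minimax rate $(n\log n)^{-s/(s+d)}+n^{-1/2}$. We determine how mixing changes this rate, with no assumption on joint densities. Suppose the $\rho$-mixing coefficients are bounded by a sequence $r$ that satisfies $\sum_j r(2^j)<\infty$ and a doubling condition. Then the minimax rate is
$$\{n\log(1/r(n))\}^{-s/(s+d)}+n^{-1/2},$$
and a corrected histogram attains it. If the $\beta$-mixing coefficients are also bounded by a sequence tending to zero, however slowly, the independent rate is recovered in probability. This follows from a projection inequality for arbitrary square-integrable statistics, which needs only a variance bound for sums and one small $\beta$-mixing coefficient. The inequality also transfers linear expansions. If an estimator is asymptotically linear in mean square under independence, uniformly over a model, then a modified estimator has the same expansion for every absolutely regular sequence with that variance bound and marginal in the model.

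MATHEMATICS SUBJECT CLASSIFICATION: Primary 62G05; Secondary 62G20, 62M10.

## 1. INTRODUCTION

The differential entropy of a density $f$ on $\mathbb R^d$ is $\mathbf H(f)=-\int f\log f$. It appears in goodness-of-fit testing, source separation and the measurement of mutual information. In many of these applications the observations form a time series.

For independent and identically distributed (IID) samples the theory is well developed. Györfi and van der Meulen (1987) proved that histogram estimators are consistent. Hall and Morton (1993) obtained $\sqrt n$-consistency in low dimensions, and Berrett, Samworth and Yuan (2019) constructed efficient estimators in every dimension. Han, Jiao, Weissman and Wu (2020) found the minimax rate $(n\log n)^{-s/(s+d)}+n^{-1/2}$ over Lipschitz balls with $0<s\le 2$. The factor $\log n$ is a gain over the plug-in estimator. It comes from polynomial approximation, as in Lepski, Nemirovski and Spokoiny (1999), Jiao et al. (2015) and Wu and Yang (2016).

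Much less is known under dependence. Lim (2007) proved consistency of histogram estimators under $\phi$-mixing. He recorded the general expectation that weak dependence should cost little, and asked which $\rho$-mixing rates allow the IID error analysis to be carried over. Young and Dunson (2019) bounded the bias of a nearest neighbour estimator under a $\psi$-type condition. Källberg and Seleznjev (2013) treated quadratic functionals under $m$-dependence, and Han et al. (2018) treated entropy rates of finite Markov chains. The usual general tool is coupling with independent blocks (Yu, 1994). It yields $N$ independent observations when $N\beta(n/N)\to0$, so it loses a logarithmic factor even under geometric mixing. Ziemann et al. (2024) avoid such a loss for least squares.

We answer Lim's question in minimax form.

1. Suppose $\rho(m)\le r(m)$, where $r$ is summable along powers of two and satisfies a doubling condition. Over the Lipschitz balls above, $\log n$ in the IID rate is replaced by $\log(1/r(n))$ (Theorem 1). For $s<d$, the IID rate therefore survives exactly when $r$ decays at least polynomially. For $r(m)\asymp(\log m)^{-b}$ with $b>1$, the effective sample size is only $n\log\log n$.
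2. If the $\beta$-mixing coefficients also tend to zero uniformly, at any rate, the IID rate holds in probability (Theorem 3(a)).
3. For any functional of the marginal law, a uniform mean-square linear expansion under independence transfers to every absolutely regular sequence with $\sum_j\rho(2^j)<\infty$ (Theorem 3(b)). On the smooth classes of Berrett, Samworth and Yuan, this gives an entropy estimator equal to $-n^{-1}\sum\log f(X_t)+o_P(n^{-1/2})$ in every dimension.

Section 2 contains definitions and lemmas. Section 3 treats $\rho$-mixing samples. Section 4 proves the projection inequality (Theorem 2) and derives the last two results. Section 5 discusses limitations.

## 2. PRELIMINARIES

Throughout, $\{X_t\}_{t\in\mathbb Z}$ is strictly stationary with marginal law $\mu$, and $X_1,\dots,X_n$ are observed. We write $\ell(x)=x\log x$.

**Definition 1.** *The coefficient $\rho(m)$ is the maximal correlation between $\sigma(X_t,t\le0)$ and $\sigma(X_t,t\ge m)$. The coefficient $\beta(m)$ is the total variation distance between the joint law of these two parts of the sequence and the product of their laws. The sequence is $\rho$-mixing if $\rho(m)\to0$, and absolutely regular if $\beta(m)\to0$.*

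A $\phi$-mixing sequence has both properties, since $\beta\le\phi$ and $\rho\le2\phi^{1/2}$ (Bradley, 2005).

**Definition 2.** *The variance factor $\kappa$ is the smallest number in $[1,\infty]$ such that*
$$\operatorname{Var}\sum_{t\in A}\psi(X_t)\le\kappa|A|\operatorname{Var}\psi(X_0)$$
*for all finite $A\subset\mathbb Z$ and all $\psi\in L^2(\mu)$.*

The first lemma is of a classical type (Peligrad, 1982).

**Lemma 1.** *For an absolute constant $C$, $\kappa\le C\exp\{C\sum_{j\ge0}\rho(2^j)\}$.*

*Proof.* Let $v(m)$ be the supremum of $\|\sum_{t=1}^m a_t\psi(X_t)\|_2$ over $\sum a_t^2\le1$ and centred $\psi$ of unit variance. It is nondecreasing and at most $\sqrt m$. For $m\ge64$, the interval $(m/4,3m/4]$ contains at least $\sqrt m/4$ disjoint runs of $\lfloor\sqrt m\rfloor$ integers. On one of them $\sum a_t^2\le4/\sqrt m$. Splitting the sum into this run and the parts on its two sides gives
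$$v(m)\le\{1+\rho(\lceil\sqrt m\rceil)+2m^{-1/4}\}\,v(\lfloor3m/4\rfloor).$$
Iterate along $m=\lfloor(4/3)^i\rfloor$ and use $\kappa\le\sup_m v(m)^2$. □

The next lemma controls sums over histogram cells. It uses only second moments.

**Lemma 2.** *Let $y,z$ be random vectors in $\mathbb R^k$ whose $\sigma$-fields have maximal correlation at most $\rho$. If $E\langle c,z\rangle^2\le|c|^2$ for all $c\in\mathbb R^k$, then*
$$E|\langle y,z\rangle|\le(kE|y|^2)^{1/2}(\rho+k^{-1/2})^{1/2}.$$

*Proof.* Put $\sigma^2=E|y|^2$, and note that $E|z|^2\le k$. The matrices $Y=yy^\top/|y|$ and $Z=zz^\top/|z|$, taken as zero at zero, have Frobenius norms $|y|$ and $|z|$. Moreover
$$\langle Y,Z\rangle=\langle y,z\rangle^2/(|y||z|)\le|\langle y,z\rangle|.$$
Applied to independent copies of $y$ and $z$, this gives $\langle EY,EZ\rangle\le\sigma$. The correlation bound for each entry and the Cauchy–Schwarz inequality then give $E\langle Y,Z\rangle\le\sigma+\rho\sigma\sqrt k$. Finally, $(E|\langle y,z\rangle|)^2\le E(|y||z|)\,E\langle Y,Z\rangle$. □

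Approximation results like the following underlie the IID theory. We give a short proof.

**Lemma 3.** *Let $D\ge2$ be an integer and $p\ge1$.*

*(a) Some polynomial of degree at most $D$ is within $D^{-2}$ of $\ell$ on $[0,1]$, and the absolute values of its coefficients sum to at most $C6^D$.*

*(b) There are probability measures $\pi_0,\pi_1$ on $[0,1]$ with equal moments up to order $D$ such that $\int x^p\,d\pi_j\le C_pD^{-2p}$ and $\int\ell\,d(\pi_1-\pi_0)\ge cD^{-2}$.*

*Proof.* Put $x=(1-\cos\theta)/2$. Since $\log x=-2\log2-2\sum_{j\ge1}j^{-1}\cos j\theta$, the $j$th cosine coefficient of $\ell(x)$ is $1/\{j(j^2-1)\}$ for $j\ge2$. As a polynomial in $x$, $\cos j\theta$ has absolute coefficient sum at most $6^j$. Truncating the series proves (a).

For (b), fix a smooth $\chi$ that is positive on $(1,2)$ and zero elsewhere. Put $k_D(\theta)=\sum_j\chi(j/D)\cos j\theta$. By Poisson summation, $|k_D(\theta)|\le C_qD(1+D\theta)^{-q}$ on $[0,\pi]$ for every $q$. Let $\sigma$ be the image of $c\,k_D(\theta)d\theta$ under $\theta\mapsto x$, with $c$ so small that $\|\sigma\|\le1$. Then $\sigma$ annihilates polynomials of degree at most $D$, and
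$$\int x^pd|\sigma|\le C_pD^{-2p},\qquad\int\ell\,d\sigma=\frac{c\pi}2\sum_{j>D}\frac{\chi(j/D)}{j(j^2-1)}\ge c'D^{-2}.$$
Complete $\sigma^-$ and $\sigma^+$ to probability measures by adding mass at $0$. □

The last two lemmas are used in Section 4. Let $P$ be the law of $(Y_1,\dots,Y_M)$. *Cut $i$* lies between $Y_i$ and $Y_{i+1}$. For a set $D$ of cuts, let $P^D$ be the law under which the segments delimited by $D$ are independent and keep their own laws.

**Lemma 4.** *Suppose $P$ and $P^{\{i\}}$ are within $\beta$ in total variation for every $i$. Then there are measurable sets $E_i$ with $P(E_i)\le2\beta$ such that, for every $D$ and every measurable $F$,*
$$P\Big(F\setminus\bigcup_{i\in D}E_i\Big)\le2^{|D|}P^D(F).$$

*Proof.* Write $P_{a:b}$ for the law of $(Y_a,\dots,Y_b)$. For $i<j$, let $A_{ij}$ be a positive set in the Hahn decomposition of $P_{1:j}-2P_{1:i}\otimes P_{i+1:j}$. Put $E_i=\bigcup_{j>i}A_{ij}$.

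The set $A_{ij}\setminus\bigcup_{j'<j}A_{ij'}$ depends on the first $j$ coordinates and lies in $A_{ij}$. Its $P$-measure is therefore at least twice its $P^{\{i\}}$-measure. Summing over $j$ gives $P(E_i)\ge2P^{\{i\}}(E_i)$, and so $P(E_i)\le2\beta$.

Let $D=\{c_1<\dots<c_q\}$, $c_{q+1}=M$ and $F_j=\bigcap_{i\le j}A_{c_ic_{i+1}}^c$. Since $F_{j-1}$ depends on the first $c_j$ coordinates,
$$1_{F_j}P_{1:c_{j+1}}\le2\,(1_{F_{j-1}}P_{1:c_j})\otimes P_{c_j+1:c_{j+1}}.$$
Induction gives $1_{F_q}P\le2^qP^D$. □

The *$j$-marginal* of a signed measure on $k$-element sets is its image under the uniform choice of $j$ of the $k$ elements. This operation does not increase the total variation norm. The following is a quantitative form of a fact about signed designs (Graver and Jurkat, 1973).

**Lemma 5.** *Let $A,R$ be disjoint, with $|A|=k$ and $|R|=2k$. There is a signed measure on the $2k$-element subsets of $A\cup R$, of norm at most $8^k$, whose $k$-marginal is the point mass at $A$.*

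*Proof.* For $a=0,\dots,k$, let $S_a$ consist of $a$ uniformly chosen elements of $A$ and, independently, $2k-a$ of $R$. If $|Q|=k$ and $|Q\cap A|=b$, then, with falling factorials,
$$P(Q\subset S_a)=\frac{(a)_b\,(2k-a)_{k-b}}{(k)_b\,(2k)_{k-b}}.$$
This is a polynomial of degree $k$ in $a$, and its value at $a=2k$ is $\binom{2k}k1\{Q=A\}$. Combine the laws of the $S_a$ with the Lagrange weights for extrapolation from $0,\dots,k$ to $2k$. The $a$th weight has absolute value at most $\binom{2k}k\binom ka$. □

## 3. HISTOGRAM BASED ESTIMATION UNDER ρ-MIXING

Fix $0<s\le2$ and $2\le p<\infty$. Following Han et al. (2020), let $\mathcal F$ consist of the densities supported in $[0,1]^d$ with
$$\|f\|_p+\sup_{v\ne0}|v|^{-s}\|\Delta_v^{\lceil s\rceil}f\|_p\le\Lambda.$$
Here $\Delta_v^j$ is the $j$th difference with step $v$, the norms are over $\mathbb R^d$, and $\Lambda\ge\Lambda_0(s,p,d)$ is fixed.

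Let $r:\mathbb N\to(0,1]$ be nonincreasing and satisfy, for some $\alpha>0$,
$$\sum_jr(2^j)<\infty,\qquad r(2m)\ge2^{-\alpha}r(m)\quad\text{for all }m.\tag{1}$$
Let $\mathcal P(r)$ be the class of stationary sequences with marginal density in $\mathcal F$ and $\rho(m)\le r(m)$ for all $m$. By Lemma 1, $\kappa\le K$ on this class for a constant $K=K(r)$.

Put $L=\log(1/r(n))$. Condition (1) implies $r(n)\log n\to0$ and $r(m')\ge(2m'/m)^{-\alpha}r(m)$ for $m'\ge m$. Hence, for large $n$,
$$\log\log n\le L\le C\log n.\tag{2}$$
Constants in this section may depend on $r,s,p,d,\Lambda$.

We now define the estimator. Let
$$h=(nL)^{-1/(s+d)},\qquad B=2\lfloor c_0L\rfloor,\qquad m=\lfloor n/(4B)\rfloor,\qquad w=2^{29}K,$$
where $c_0$ is a small constant. Take $2B$ successive blocks of $m$ observations, omitting $m$ observations between blocks. For $u\in[0,1)^d$, consider those cubes $h(u+i+[0,1)^d)$, $i\in\mathbb Z^d$, that meet $[0,1]^d$. Their number $k$ is of order $h^{-d}$.

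For each cube, let $W$ be a median of its counts in the first $B$ blocks. Let $Y_1,\dots,Y_B$ be its counts in the last $B$ blocks, with average $\bar Y$. By Lemma 3(a), there is a polynomial $\sum_{j\le B}c_j(x/2w)^j$ within $CB^{-2}$ of $\ell$ on $[0,2w]$, with $\sum|c_j|\le C6^B$. Define
$$
\begin{aligned}
G&=0,& U&=\sum_{j=0}^Bc_j\prod_{b\le j}\frac{Y_b}{2w}&&\text{if }W\le w,\\
G&=\bar Y\log W+\bar Y-W,\quad& U&=W\sum_{j=2}^B\frac{(-1)^j}{j(j-1)}\prod_{b\le j}\frac{Y_b-W}W\quad&&\text{if }W>w.
\end{aligned}
$$
Let $[U]$ be $U$ truncated to $[-A,A]$, where $A=C_12^{11B}$ and $C_1$ is the constant in (8). Summing over the cubes, set
$$\widehat{\mathbf H}_u=\log(mh^d)-\frac1m\sum_i(G_i+[U_i]),\qquad\widehat{\mathbf H}=\int_{[0,1)^d}\widehat{\mathbf H}_u\,du.$$
The division into small and large cells follows the IID constructions. The products here take each factor from a different block.

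**Theorem 1.** *Assume (1), and put $\varepsilon_n=\{n\log(1/r(n))\}^{-s/(s+d)}+n^{-1/2}$. There are $c,C>0$ such that, for all large $n$,*
$$\sup_{\mathcal P(r)}E|\widehat{\mathbf H}-\mathbf H(f)|\le C\varepsilon_n,\qquad\inf_{\widetilde{\mathbf H}}\sup_{\mathcal P(r)}P\big(|\widetilde{\mathbf H}-\mathbf H(f)|>c\varepsilon_n\big)\ge\frac13,$$
*where the infimum is over all estimators.*

*Proof of the upper bound.* Write $\rho=r(m)$. By (1) and (2), for small $c_0$ and large $n$,
$$B\ge16,\qquad\rho+k^{-1/2}\le2^{-42B},\qquad\rho\log n\le1.\tag{3}$$
Fix $u$ and a cube, and let $\lambda=EY_b$. If $\lambda=0$, then $|G+[U]|\le CB^{-2}$, so suppose $\lambda>0$. Put
$$Z_b=\frac{Y_b-\lambda}{\sqrt{K\lambda}},\qquad V=\frac{|W-\lambda|}{\sqrt{K\lambda}},\qquad F=\{V\le2^{13}\}.$$
Then $EZ_b^2\le1$.

*Step 1: the median.* Let $q(x)=P(|Z_1|>x)\le x^{-2}$. If $V>x$, at least $B/2$ of the first $B$ standardized counts exceed $x$ in absolute value. Any $j$ given counts do so with probability at most $q(x)^j+j\rho$. Thus
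$$P(F^c)\le2^B(2^{-13B}+B\rho)\le2^{1-12B}.\tag{4}$$

Let $q_j$ be the largest probability that $2^j$ given counts all do so. Splitting them into an earlier and a later half gives $q_{j+1}\le q_j(q_j+\rho)$. Markov's inequality for the number of such sets of eight counts yields
$$P(V>x)\le Cq(x)\{q(x)+\rho\}^3.$$
Let $\Psi(x)=x^2\log^2(2+x\wedge n)$. Since $\int_0^\infty xq(x)\,dx\le1$,
$$
\begin{aligned}
E[\Psi(V);F^c]&\le\Psi(2^B)P(F^c)+\int_{2^B}^\infty\Psi'(x)P(V>x)\,dx\\
&\le C(2^{-5B}+\rho^3\log^2n)\le C2^{-B}.
\end{aligned}\tag{5}
$$

*Step 2: the term $G$.* We have
$$G-\ell(\lambda)-(1+\log\lambda)(\bar Y-\lambda)=g_0+g_1(\bar Y-\lambda).\tag{6}$$
If $W\le w$, then $g_0=-\ell(\lambda)$ and $g_1=-1-\log\lambda$. If $W>w$, then $g_0=\lambda\log(W/\lambda)+\lambda-W$ and $g_1=\log(W/\lambda)$.

In every case $|g_0|+\lambda g_1^2\le C\{1+\Psi(V)\}$:

- If $W<\lambda/2$, the left side is at most $C\{1+\lambda\log^2(2+\lambda)\}$, and $\lambda\le\min(4KV^2,n)$.
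- If $\lambda/2\le W\le w$, it is bounded.
- If $W\ge\lambda/2$ and $W>w$, it is at most $6KV^2$.

By (4) and (5),
$$E[|g_0|;F^c]\le C2^{-B},\qquad E\,\lambda g_1^2\le C.\tag{7}$$

*Step 3: the term $U$.* Expand $U=\sum_{Q\subset\{1,\dots,B\}}u_Q\prod_{b\in Q}Z_b$, with coefficients depending on $W$. We claim that, on $F$,
$$\sum_Q|u_Q|\le C_12^{4B},\qquad|g_0+u_\emptyset|\le CB^{-2}.\tag{8}$$
On $F$ we have $|W-\lambda|\le(w\lambda/8)^{1/2}$, and hence $\lambda\le2\max(W,w)$.

If $W\le w$, each factor $Y_b/2w$ is affine in $Z_b$ with absolute coefficient sum at most $2$. Then (8) follows from the choice of the $c_j$.

If $W>w$, both coefficients of $(Y_b-W)/W$ are at most $\delta=(w/4W)^{1/2}\le1/2$ in absolute value. Thus $\sum|u_Q|\le4W\delta^2=w$. Also $|g_0+u_\emptyset|$ is the error at $\lambda$ of the degree $B$ Taylor polynomial of $\ell$ about $W$. It is at most $W\delta^{B+1}\le w2^{-B}$. This proves (8).

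Put $M=2^{7B}$, $\zeta_b=(1+|Z_b|)\wedge M^2$ and $\Pi_b=\zeta_1\cdots\zeta_b$. Let $e_0=1$ and $e_b=E[(\Pi_{b-1}\wedge M)^2\zeta_b^2]$. The correlation bound gives
$$e_b\le4e_{b-1}+\rho M^6\le4e_{b-1}+1.$$
Therefore
$$e_b\le2\cdot4^b,\qquad P(\Pi_B>M)\le e_B/M^2\le2^{1-12B}.\tag{9}$$

Group the terms of $U$ by their last index, and define
$$a_b=1_F\,1\{\Pi_{b-1}\le M\}\sum_{\max Q=b}u_Q\prod_{b'\in Q\setminus\{b\}}Z_{b'},\qquad\Delta=[U]-1_Fu_\emptyset-\sum_ba_bZ_b.$$
On $\{\Pi_{b-1}\le M\}$ none of $\zeta_1,\dots,\zeta_{b-1}$ is truncated, so $|a_b|\le C_12^{4B}(\Pi_{b-1}\wedge M)\le A$. On $F\cap\{\Pi_B\le M\}$ we have $|U|\le A$ and $\Delta=0$. On $F^c$ we have $|\Delta|\le A$. On the remaining event $|\Delta|\le2A+\sum|a_bZ_b|$. Since $E(1+|Z_b|-\zeta_b)\le4/M^2$,
$$E[|a_bZ_b|;\Pi_B>M]\le C_12^{4B}\big[\{e_bP(\Pi_B>M)\}^{1/2}+4/M\big]\le C2^{-B}.$$
With (4) and (9), this gives $E|\Delta|\le CB2^{-B}$.

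*Step 4: summation over cubes.* By (6)–(8),
$$G_i+[U_i]-\ell(\lambda_i)=(1+\log\lambda_i)(\bar Y_i-\lambda_i)+\sum_{b=1}^By_{ib}Z_{ib}+R_i,\qquad E|R_i|\le CB^{-2}.$$
Here $y_{ib}=a_{ib}+g_{1i}\sqrt{K\lambda_i}/B$ depends only on earlier blocks, and $Ey_{ib}^2\le CA^2$. By Definition 2, the vector $(Z_{ib})_i$ satisfies the hypothesis of Lemma 2. Hence, by (3),
$$E\Big|\sum_iy_{ib}Z_{ib}\Big|\le CAk2^{-21B}\le Ck2^{-10B}.$$

Let $f_u$ be the histogram density equal to $\lambda_i/(mh^d)$ on cube $i$. The sum $m^{-1}\sum_i(1+\log\lambda_i)(\bar Y_i-\lambda_i)$ is the centred average of $\log f_u(X_t)$ over $Bm\ge n/8$ times. Its variance is at most $C/n$, because $\int f_u\log^2f_u\le C(1+\|f\|_2^2)$. Consequently
$$E|\widehat{\mathbf H}_u-\mathbf H(f_u)|\le C\{k/(mB^2)+n^{-1/2}\}\le C\varepsilon_n.$$

Finally, $\int\mathbf H(f_u)\,du$ is the entropy of the convolution of $f$ with the uniform density on $[-h/2,h/2]^d$. By Lemma 2 of Han et al. (2020), this differs from $\mathbf H(f)$ by at most $Ch^s$ for $f\in\mathcal F$. □

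*Proof of the lower bound.* Let $\omega$ and $\omega_0$ be smooth densities supported in $(0,1)^d$ and $(1/2,1)^d$. Mix $\omega_0$ with its translate in $(0,1/2)^d$, using weights $1/4$ and $1/4+cn^{-1/2}$. The two-point method for IID samples gives the term $n^{-1/2}$.

For the other term, we start from two priors that match $O(L)$ moments. IID samples from them may still be distinguishable. We use dependence to cancel the remaining difference.

*Step 1: one cell.* Let $J=\lceil\log^2n\rceil$, $D=\lceil C_2L\rceil$ and $\epsilon=D^{-2p}$. Take $\pi_0,\pi_1$ from Lemma 3(b). For $0\le x\le2$, let $P_x$ be the law of $J$ independent Bernoulli variables with mean $xL/J$. Put
$$Q=P_2+\frac{1-\epsilon}\epsilon\int P_x\,d(\pi_0-\pi_1)(x).\tag{10}$$
At a sequence with $y$ ones,
$$\frac{dP_x}{dP_2}=(x/2)^y\Big(\frac{1-xL/J}{1-2L/J}\Big)^{J-y}=:\sum_jd_jx^j.$$
For large $n$ we have $2L/J\le1/2$, and so $\sum|d_j|2^j\le e^{6L}$. The terms with $j\le D$ cancel in (10). Therefore
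$$|dQ/dP_2-1|\le\eta:=2\epsilon^{-1}e^{6L}2^{-D}.$$
By (2), $J\le2e^{2L}$. We can thus fix $C_2$ so that, for large $n$,
$$\gamma:=3J\eta\le e^{-(2\alpha+2)L}.\tag{11}$$
Then $Q$ is an exchangeable probability measure with the same one-dimensional marginals as $P_2$.

Extend $Q$ to a stationary binary Markov chain of order $J-1$. Each transition probability is at least $1-2\eta$ times its value under $P_2$. Successive blocks of length $J$ therefore form a Markov chain whose kernel dominates $(1-2\eta)^JP_2\ge(1-\gamma)Q$. This kernel has norm at most $\gamma$ on centred functions in $L^2(Q)$. Hence the maximal correlation across $v$ omitted digits is at most
$$\gamma^{1+\lfloor v/J\rfloor}\le\min(\gamma,e^{-v/J}).\tag{12}$$

*Step 2: the process.* Let $h$ be of order $C_3(nL)^{-1/(s+d)}$, with $1/(2h)$ an integer. Divide $[0,1/2]^d$ into $k=(2h)^{-d}$ cubes, and let $\omega_i$ be $\omega$ rescaled to a density on cube $i$.

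Under prior $j\in\{0,1\}$, draw $x_1,\dots,x_k$ independently from $(1-\epsilon)\pi_j+\epsilon\delta_2$. Given these, attach independent two-sided binary sequences to the cubes. Sequence $i$ is IID with mean $x_iL/J$, except that under prior 1 it is the chain of Step 1 when $x_i=2$.

Independently, let $I_t\in\{0,\dots,k\}$ be IID labels with $P(I_t=i)=J/(2n)$ for $i\ge1$. This is possible since $kJ/n\to0$. Number the visits to each $i$ by the integers, visit 1 being the first at a positive time. At the $v$th visit to $i\ge1$, read digit $v$ of sequence $i$. If it is one, draw $X_t$ from $\omega_i$. If it is zero, or if $I_t=0$, draw $X_t$ from $\omega_0$. All these draws use fresh randomness.

Given $x$, the process is stationary, since a time shift only shifts the stationary digit sequences. Its marginal density is
$$f=\frac L{2n}\sum_ix_i\omega_i+(1-S)\omega_0,\qquad S=\frac L{2n}\sum_ix_i.$$

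To bound $\rho(\tau)$, condition on $I_1,\dots,I_{\tau-1}$. This changes neither the law of the past nor that of the future. Let $v_i$ be the number of visits to $i$ in this gap. The maximal correlation between two vectors made of independent pairs is the largest maximal correlation of a pair (Witsenhausen, 1975). So (12) gives
$$\rho(\tau)\le\min(\gamma,kEe^{-v_1/J})\le\min\big(\gamma,\,ke^{-(\tau-1)/(4n)}\big).$$
Let $n$ be large. If $\tau\le nJ$, then $r(\tau)\ge(2J)^{-\alpha}e^{-L}\ge\gamma$ by (11). If $\tau>nJ$, then $ke^{-(\tau-1)/(4n)}\le r(1)(2\tau)^{-\alpha}\le r(\tau)$. Thus $\rho\le r$ at every lag.

*Step 3: the priors cannot be distinguished.* By (10), the first $J$ digits of each sequence have exactly the same law under the two priors, once $x_i$ is integrated out. The probability that some cube has more than $J$ visits by time $n$ is at most $ke^{-J/6}\to0$. Hence the two laws of $(X_1,\dots,X_n)$ are within $o(1)$ in total variation.

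*Step 4: the entropies differ.* The $\omega_i$ have disjoint supports. Bound differences by derivatives for $|v|\le h$, and by the triangle inequality for $|v|>h$. The Lipschitz norm of the first part of $f$ is then at most
$$\frac{CL}{nh^{s+d}}\Big(\frac1k\sum_ix_i^p\Big)^{1/p}.$$
Since $Ex_i^p\le CL^{-2p}$, this is at most $1$ with probability $0.99$ if $C_3$ is large. In that case $f\in\mathcal F$.

Next,
$$\mathbf H(f)=-\frac L{2n}\sum_i\ell(x_i)+\Gamma(S),$$
where $\Gamma$ is nonrandom, $|\Gamma'|\le C\log n$ on $[0,1/2]$, and $S\le kL/n\to0$. The mean of $S$ is the same under both priors. By Chebyshev's inequality, under prior $j$ we have $\mathbf H(f)=H_j+O_P(\sqrt k\,L\log n/n)$ for a constant $H_j$. By Lemma 3(b),
$$|H_1-H_0|\ge\frac{ckL}{nD^2}\ge c'(nL)^{-s/(s+d)}.$$
The fluctuation is of smaller order than this gap, because $k$ grows as a power of $n$.

Suppose an estimator had error at most $|H_1-H_0|/4$ with probability at least $2/3$ throughout $\mathcal P(r)$. It would test the two priors with each error probability at most $1/3+0.01+o(1)$. This contradicts Step 3. □

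**Remark 1.** Take $L=\log n$ in this construction and replace $Q$ by $P_2$. All the processes are then IID, and the distance in Step 3 is at most $k\eta+o(1)\to0$. This recovers the IID lower bound in probability. Together with Theorem 1 for $r(m)=\min(1,C/m)$, it shows that the IID rate is minimax under geometric $\rho$-mixing, the case considered by Lim (2007).

## 4. ESTIMATION FROM ABSOLUTELY REGULAR SAMPLES

We now allow any sample space. Let $T$ be a real symmetric statistic of $N$ observations, with $T\in L^2(\mu^N)$. Its Hoeffding (1948) decomposition is
$$T(x_1,\dots,x_N)=\sum_{Q\subset\{1,\dots,N\}}T_{|Q|}(x_Q).$$
Here $T_0$ is the IID mean, and each $T_j$ with $j\ge1$ is symmetric and has $\mu$-mean zero in every argument. We fix versions of $T_1,\dots,T_{N-1}$ and define $T_N$ so that the identity holds everywhere. With $\sigma_j^2=\binom Nj\int T_j^2d\mu^j$, the IID variance of $T$ is $\sum_{j\ge1}\sigma_j^2$.

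Let $N\ge2$ be a power of two and $M=16N$. Take successive time intervals $I_1,\dots,I_M$, each containing $m$ times, with neighbours at distance at least $g$. Let $I$ be their union.

**Theorem 2.** *From $T$ and the intervals alone, one can construct a statistic $T^*$ of $(X_t)_{t\in I}$ with the following property. For every stationary sequence with $m\ge2^{29}\kappa$ and $T\in L^2(\mu^N)$, there is an event $\Omega_0$ with $P(\Omega_0^c)\le16\beta(g)$ such that*
$$E\Big[\Big\{T^*-T_0-\frac N{|I|}\sum_{t\in I}T_1(X_t)\Big\}^2;\Omega_0\Big]\le C\Big(\frac\kappa m\Big)^2\sum_{j\ge2}\sigma_j^2.\tag{13}$$
*The constant $C$ is absolute. In particular, $E[(T^*-T_0)^2;\Omega_0]\le C(\kappa/m)\operatorname{Var}_{\mu^N}T$.*

For IID data the ordinary U-statistic satisfies such a bound. The classical extensions to absolutely regular data concern kernels of fixed order (Yoshihara, 1976). Here $N$ may be proportional to the sample size, and the exceptional probability does not grow with $N$.

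*Proof. Step 1: signed subsampling.* For $k=1,2,4,\dots,N$, divide $\{1,\dots,M\}$ into $16k$ equal runs, called *$k$-blocks*. Each $k$-block carries $mN/k$ times.

Fix $Z\subset\{1,\dots,M\}$ with $|Z|\le M/4$. A block is *light* if at most half of its indices lie in $Z$. At each level at least half of the blocks are light. A set of $k$-blocks is *$Z$-separated* if a light $k$-block lies between any two of its members. Subsets of separated sets are separated.

We construct signed measures $\nu_k$ on separated sets of $k$ $k$-blocks, with $\|\nu_k\|\le8^k$. Let $\nu_1$ be uniform. Given $\nu_k$, replace each selected block by a uniformly chosen half, independently. The resulting sets $A$ are separated, because every light block has a light half.

For each such $A$, at least $15k$ light $2k$-blocks lie outside $A$. The members of $A$ divide them into $k+1$ stretches. In each stretch take the second, fourth, and further even-numbered light blocks, except the last light block of the stretch. This gives at least $15k/2-(k+1)\ge2k$ blocks. Let $R$ be the first $2k$ of them. Then $A\cup R$ is separated. Replacing the point mass at $A$ by the measure of Lemma 5 defines $\nu_{2k}$, with $\|\nu_{2k}\|\le8^{2k}$.

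Choosing one time uniformly from each selected block, independently, turns $\nu_k$ into a signed measure $\bar\nu_k$ on sets of $k$ times. By Lemma 5, the $k$-marginal of $\bar\nu_{2k}$ is $\bar\nu_k$. Define
$$T^Z=\sum_S\bar\nu_N(S)\,T(X_S).$$

For $2\le j\le N$, let $k(j)<2j$ be the least power of two that is at least $j$. For a set $\mathcal Q$ of $j$ blocks, let $\bar T_j(\mathcal Q)$ be the average of $T_j$ over all choices of one observation from each block. The $1$-marginal of $\bar\nu_N$ is uniform on $I$, and its $j$-marginal equals that of $\bar\nu_{k(j)}$. Put $T^{\rm lin}=T_0+N|I|^{-1}\sum_{t\in I}T_1(X_t)$. Hoeffding's decomposition gives, for every sample,
$$|T^Z-T^{\rm lin}|\le\mathcal R(Z):=\sum_{j=2}^N64^j\binom Nj\Gamma_j(Z).\tag{14}$$
Here $\Gamma_j(Z)$ is the maximum of $|\bar T_j(\mathcal Q)|$ over $Z$-separated sets of $j$ $k(j)$-blocks. We define $\mathcal R(Z)$ in this way for all $Z$, an empty maximum being zero. It does not increase when $Z$ grows.

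*Step 2: a good set $Z$.* Apply Lemma 4 to the groups $(X_t)_{t\in I_i}$. Let $Z^*$ be the random set of cuts $i$ for which $E_i$ occurs, and put $\Omega_0=\{|Z^*|\le M/8\}$. By Markov's inequality, $P(\Omega_0^c)\le16\beta(g)$.

Fix $j$ and $k=k(j)$. Fix a set $\mathcal Q$ of $j$ $k$-blocks, and $j-1$ further $k$-blocks, one between each consecutive pair. The indicator that a block is $Z^*$-light is at most twice the fraction of its indices outside $Z^*$. So the indicator that all $j-1$ blocks are light is at most $2^{j-1}$ times the average of $1\{D\cap Z^*=\emptyset\}$. The average is over the sets $D$ containing one cut from each of these blocks.

Under $P^D$ the blocks of $\mathcal Q$ are independent. Applying Definition 2 to one argument at a time gives
$$E_{P^D}\bar T_j(\mathcal Q)^2\le\Big(\frac{\kappa k}{mN}\Big)^j\int T_j^2d\mu^j.$$
The number of choices of all $2j-1$ blocks is $\binom{16k}{2j-1}\le\binom{32j}{2j}\le2^{11j}$. Bound the maximum by a sum and use Lemma 4. This yields
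$$E\,\Gamma_j(Z^*)^2\le2^{11j}4^j\Big(\frac{2\kappa j}{mN}\Big)^j\int T_j^2d\mu^j.$$
Put $a=2^{28}\kappa/m\le1/2$. Since $\binom Nj\le(eN/j)^j$,
$$\|\mathcal R(Z^*)\|_2\le\sum_{j\ge2}a^{j/2}\sigma_j\le\sqrt2\,a\Big(\sum_{j\ge2}\sigma_j^2\Big)^{1/2}.\tag{15}$$

*Step 3: choosing $Z$ from the data.* The set $Z^*$ depends on the unknown law. We use a stability rule, in the spirit of resilience in robust estimation (Steinhardt, Charikar and Valiant, 2018). For $|Z|\le M/8$, put
$$\operatorname{osc}(Z)=\max\{|T^{Z'}-T^Z|:Z'\supset Z,\ |Z'|\le M/4\}.$$
Let $\widehat Z$ be the first minimizer in a fixed ordering, and set $T^*=T^{\widehat Z}$.

On $\Omega_0$, (14) gives $\operatorname{osc}(\widehat Z)\le\operatorname{osc}(Z^*)\le2\mathcal R(Z^*)$. The set $Z'=\widehat Z\cup Z^*$ has at most $M/4$ elements. Therefore
$$|T^*-T^{\rm lin}|\le|T^{\widehat Z}-T^{Z'}|+|T^{Z'}-T^{\rm lin}|\le3\mathcal R(Z^*).$$
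Now (15) proves (13). The last assertion follows from $\operatorname{Var}T^{\rm lin}\le\kappa\sigma_1^2/(16m)$. □

**Theorem 3.** *(a) Let $1\le K<\infty$, $\delta>0$ and $0\le\bar\beta(m)\to0$. Consider the stationary sequences with marginal density in $\mathcal F$, $\kappa\le K$ and $\beta\le\bar\beta$. There are estimators $\widetilde{\mathbf H}$ and a constant $C=C(\delta,K,\bar\beta,\mathcal F)$ such that, for large $n$ and uniformly over this class,*
$$P\Big(|\widetilde{\mathbf H}-\mathbf H(f)|>C\big\{(n\log n)^{-s/(s+d)}+n^{-1/2}\big\}\Big)\le\delta.$$
*For $\delta<1/3$ the order cannot be improved.*

*(b) Let $\theta$ be a real functional on a set $\mathcal M$ of laws. Suppose there are statistics $T^{(N)}$ and centred functions $\psi_\mu\in L^2(\mu)$ such that*
$$\eta_N^2:=\sup_{\mu\in\mathcal M}N\int\Big\{T^{(N)}-\theta(\mu)-\frac1N\sum_{i=1}^N\psi_\mu(x_i)\Big\}^2d\mu^N\longrightarrow0.\tag{16}$$
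*Then there is a single sequence of estimators such that, for every absolutely regular stationary sequence with $\kappa<\infty$ and marginal $\mu\in\mathcal M$,*
$$\widehat\theta_n=\theta(\mu)+\frac1n\sum_{t=1}^n\psi_\mu(X_t)+o_P(n^{-1/2}).$$

*Proof.* Averaging over permutations does not increase the mean squares involved, so we may take all IID estimators symmetric.

(a) Fix $m=g$ with $m\ge2^{29}K$ and $16\bar\beta(g)\le\delta/2$. Let $N$ be the largest power of two with $32Nm\le n$. Theorem 1 of Han et al. (2020) supplies a statistic $T$ whose IID root mean squared error over $\mathcal F$ is at most $C\{(N\log N)^{-s/(s+d)}+N^{-1/2}\}$. Apply Theorem 2 and Chebyshev's inequality. The class contains the IID sequences, so the lower bound follows from Remark 1.

(b) Choose powers of two $N=N_n\to\infty$ such that $n/N\to\infty$ so slowly that $(n/N)\eta_N^2\to0$. Put $q=\lfloor n/(16N)\rfloor$, $g=\lceil\sqrt q\rceil$ and $m=q-g$. Take the first $m$ times from each of $16N$ successive periods of length $q$. Then $m\to\infty$, $|I|/n\to1$ and $P(\Omega_0)\to1$.

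Let $\widehat\theta_n=T^*$ for $T=T^{(N)}$. By (16) and the orthogonality of the Hoeffding components,
$$\{T_0-\theta(\mu)\}^2+\frac1N\int(NT_1-\psi_\mu)^2d\mu+\sum_{j\ge2}\sigma_j^2\le\frac{\eta_N^2}N=o(n^{-1}).$$
Hence (13) and Definition 2 give
$$\widehat\theta_n=\theta(\mu)+|I|^{-1}\sum_{t\in I}\psi_\mu(X_t)+o_P(n^{-1/2}).$$
Since $|I|/n\to1$, Definition 2 shows that this average differs from the average over all $n$ times by $o(n^{-1/2})$ in $L^2$. □

Theorem 1 of Berrett, Samworth and Yuan (2019) states (16) for the entropy, with $\psi_\mu=-\log f-\mathbf H(f)$ and a weighted nearest neighbour estimator. It holds on their classes $\mathcal F_{d,\theta}$ whenever the moment exponent exceeds $d$ and the smoothness exponent exceeds $d/2$. We obtain the following consequence.

**Corollary 1.** *For each such class, in any dimension, there is an estimator satisfying*
$$\widetilde{\mathbf H}=-\frac1n\sum_{t=1}^n\log f(X_t)+o_P(n^{-1/2})$$
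*for every absolutely regular stationary sequence with $\sum_j\rho(2^j)<\infty$ and marginal density $f$ in the class.*

By the central limit theorem of Ibragimov (1975), $\sqrt n\{\widetilde{\mathbf H}-\mathbf H(f)\}$ is then asymptotically normal. The limiting variance, possibly zero, is $\lim n^{-1}\operatorname{Var}\sum_{t\le n}\log f(X_t)$.

## 5. DISCUSSION

The two mixing conditions in Lim (2007) behave differently. A uniform $\phi$-mixing bound with $\sum_j\phi^{1/2}(2^j)<\infty$ preserves the IID rate in probability, by Lemma 1 and Theorem 3(a). When $s<d$, a logarithmic $\rho$-mixing bound satisfying (1) does not. For $s\ge d$, every $r$ satisfying (1) allows $\sqrt n$-consistency.

The reason is that maximal correlation does not accumulate over independent histogram cells. Each of $k$ cells can carry a small distortion while $\rho$ remains small. Total variation distance does accumulate, so a bound on $\beta$ limits all the distortions together. Lemma 2 shows the same effect from the other side: $\rho$ is added to the factor $k^{-1/2}$ that averaging over cells gives under independence.

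We have determined the optimal error of all estimators, and have not verified the particular moment comparisons that Lim proposed for the uncorrected histogram. Theorem 1 does not cover $s>2$ or $\sum_jr(2^j)=\infty$, and its estimator uses $r$ and $s$. The constants in both constructions are very large, and the direct computation of $T^*$ takes exponential time. Whether practical estimators can attain the same guarantees remains open.

## REFERENCES

Berrett, T.B., Samworth, R.J. and Yuan, M. (2019). Efficient multivariate entropy estimation via k-nearest neighbour distances. *Annals of Statistics* 47:288-318.

Bradley, R.C. (2005). Basic properties of strong mixing conditions. A survey and some open questions. *Probability Surveys* 2:107-144.

Graver, J.E. and Jurkat, W.B. (1973). The module structure of integral designs. *Journal of Combinatorial Theory, Series A* 15:75-90.

Györfi, L. and van der Meulen, E.C. (1987). Density-free convergence properties of various estimators of entropy. *Computational Statistics and Data Analysis* 5:425-436.

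Hall, P. and Morton, S.C. (1993). On the estimation of entropy. *Annals of the Institute of Statistical Mathematics* 45:69-88.

Han, Y., Jiao, J., Lee, C.-Z., Weissman, T., Wu, Y. and Yu, T. (2018). Entropy rate estimation for Markov chains with large state space. arXiv:1802.07889.

Han, Y., Jiao, J., Weissman, T. and Wu, Y. (2020). Optimal rates of entropy estimation over Lipschitz balls. *Annals of Statistics* 48:3228-3250. Results are numbered as in arXiv:1711.02141.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics* 19:293-325.

Ibragimov, I.A. (1975). A note on the central limit theorems for dependent random variables. *Theory of Probability and its Applications* 20:135-141.

Jiao, J., Venkat, K., Han, Y. and Weissman, T. (2015). Minimax estimation of functionals of discrete distributions. *IEEE Trans. on Information Theory* 61:2835-2885.

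Källberg, D. and Seleznjev, O. (2013). Estimation of quadratic density functionals under m-dependence. arXiv:1309.5003.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113:221-253.

Lim, J. (2007). Estimation of the entropy functional from dependent samples. *Communications in Statistics - Theory and Methods* 36:1577-1589.

Peligrad, M. (1982). Invariance principles for mixing sequences of random variables. *Annals of Probability* 10:968-981.

Steinhardt, J., Charikar, M. and Valiant, G. (2018). Resilience: a criterion for learning in the presence of arbitrary outliers. *Innovations in Theoretical Computer Science*.

Witsenhausen, H.S. (1975). On sequences of pairs of dependent random variables. *SIAM Journal on Applied Mathematics* 28:100-113.

Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. on Information Theory* 62:3702-3720.

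Yoshihara, K. (1976). Limiting behavior of U-statistics for stationary, absolutely regular processes. *Z. Wahrscheinlichkeitstheorie und verw. Gebiete* 35:237-252.

Young, A.L. and Dunson, D.B. (2019). Consistent entropy estimation for stationary time series. arXiv:1904.05850.

Yu, B. (1994). Rates of convergence for empirical processes of stationary mixing sequences. *Annals of Probability* 22:94-116.

Ziemann, I., Tu, S., Pappas, G.J. and Matni, N. (2024). Sharp rates in dependent learning theory: avoiding sample size deflation for the square loss. arXiv:2402.05928.
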